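# The Price of Not Storing the Hessian in Black-Box Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hessian-aided random perturbation counters ill-conditioning in zeroth-order optimization by maintaining a $d\times d$ matrix. We ask whether any method with less memory can do the same, and answer the question for least squares with condition number $\kappa$ when only sample losses are observed. With $O(d^2\ln(d\kappa))$ bits of memory, polynomially many queries in $d$ and $\ln\kappa$ suffice. With any memory between $d^{1+\delta}$ and $d^{2-\delta}$ bits, the optimal number of queries is
$$\exp\big(\Theta(\sqrt{\ln d\,\ln\kappa}\,)\big),$$
for $\kappa$ ranging from a fixed power of $d$ to $\exp(d^{\delta/5})$. Nearly quadratic memory is therefore necessary for polynomial complexity, although the penalty for lacking it grows more slowly than every power of $\kappa$. The lower bound holds for all randomized algorithms, under independent noise and under common random numbers. It extends to stochastic gradients that carry a small relative error.

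**Keywords:** stochastic optimization, gradient-free methods, Hessian approximation, memory–query tradeoff

## 1 Introduction

Stochastic approximation with zeroth-order (ZO) information evaluates a noisy loss at perturbed parameter values [12, 19]. Isotropic perturbations work poorly on ill-conditioned losses, because the stiff directions dominate every measurement. Zhu [24] proposed Hessian-aided random perturbation (HARP), which uses an inverse Hessian estimate as the covariance of the perturbation. This raises the storage from order $d$ to order $d^2$, and [24] lists cheaper covariances, such as diagonal ones, as future work. We determine what is lost by using subquadratic storage of any kind.

The problem is
$$\min_{\theta\in\mathbb R^d}L(\theta)=\mathbb E\,\ell(\theta,\omega),\qquad \ell(\theta,\omega)=\tfrac12\big[\omega^T(\theta-\theta^*)\big]^2,\qquad \omega\sim\mathcal N(0,H). \tag{1}$$
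Both the minimizer $\theta^*$ and the Hessian $H$ are unknown. In each iteration an algorithm submits $q$ points and observes $\ell$ at each of them. We consider the two scenarios of [24]. Under IID noise every point receives its own $\omega$. Under common random numbers (CRN) the $q$ points share one. Samples are independent across iterations.

### 1.1 Prior Work and Our Contribution

Learning a full matrix from ZO queries is analyzed in [10, 20, 21, 22], and Hessian-dependent query complexity in [23, 25]. These works do not restrict memory.

Woodworth and Srebro [26] posed the tradeoff between memory and queries in convex optimization. For Lipschitz losses with exact subgradients, Marsden et al. [15], Blanchard et al. [3] and Chen and Peng [5] showed that limited memory forces superlinearly many queries. Their lower bounds are all below $d^2$. Blanchard [2] obtained bounds polynomial in the inverse accuracy for *feasibility* problems with a specially constructed separation oracle. For randomized algorithms, those bounds cover memory up to $d^{5/4}$.

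For streaming regression with isotropic features, Sharan, Sidford and Valiant [18] proved that $d^2/4$ bits force $\Omega(d\ln\ln(1/\epsilon))$ samples. They raised the question of whether subquadratic memory forces a polynomial dependence on $\kappa$. Kelner et al. [11] showed that it does not when the spectrum consists of a few clusters.

We prove two complementary results.

- **Lower bound (Theorems 1 and 1′).** An algorithm with $S$ bits needs more than $d^{-9}\exp(\sqrt{2\ln\kappa\ln F})$ iterations, where $F$ is of order $d^2/(S\ln^2\kappa)$. For quasi-polynomial $\kappa$, this can be superpolynomial even when $S=d^2/\mathrm{polylog}(d)$. We know of no earlier superpolynomial separation between quadratic and subquadratic memory for minimizing a convex function.
- **Upper bound (Theorem 2).** Nearly linear memory suffices for $\exp(O(\sqrt{\ln d\,\ln(d\kappa)}))$ queries, whatever the spectrum. This matches the lower bound up to the constant in the exponent (Theorem 3).

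Several ingredients are borrowed. The union bound over memory states goes back to Borodin and Cook [4]. The difficulty of producing many near-null vectors of a random matrix underlies [15], and a recursion over nested time periods underlies [2]. Lemma 3 adapts a determinant estimate of DeVore, Petrova and Wojtaszczyk [8]. Our algorithm uses randomly shifted rounding to make recomputation consistent, as Saks and Zhou [17] do. It also uses classical small-space linear algebra [6]; see [14] for faster versions.

### 1.2 Notation Convention

**Matrix and vector operations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_H=(x^THx)^{1/2}$. The orthogonal projector onto a subspace $W$ is $\Pi_W$, and $\mathrm{dist}(x,W)=\|x-\Pi_Wx\|$. The standard basis vectors are $e_i$. Floors of matrices, and scalar shifts inside them, act entrywise.

**Miscellaneous notation.** The numbers $C$ and $d_0$, and the constants in $O(\cdot)$, are absolute. The constants in $\Theta(\cdot)$ may depend on $\delta$. All maps are measurable.

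## 2 Motivation and Description of Recomputed HARP

### 2.1 Motivation

The following heuristic explains the rate. Suppose the eigenvalues of $H$ form $J$ widely separated groups. The noise in (1) is proportional to the loss. A query therefore says little about one group unless $\theta-\theta^*$ is almost orthogonal to all stiffer groups.

A stored inverse Hessian supplies such directions on demand. A memory of $S$ bits holds only about $S/d$ of them, while about $d$ are needed to explore the next group. They must be regenerated about $F\approx d^2/S$ times. The same happens at every group, so the number of iterations is $K\approx F^J$.

On the other hand, repeated queries reduce the noise, and $K$ repetitions bridge a spectral gap polynomial in $K$. A hard instance thus needs $\ln\kappa\approx J\ln K$. The two relations give $\ln K\approx\sqrt{\ln\kappa\ln F}$.

### 2.2 Algorithm Description

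Let $D=d+1$. Define the symmetric $D\times D$ matrix $Q$ by $x^TQx=\|u-t\theta^*\|_H^2$ for $x=(u,t)$. When $t\ne0$ this equals $2t^2L(u/t)$, so ZO queries estimate it.

Given an accuracy $\epsilon$ and an integer $b\ge\log_2(16D)$, put
$$\rho=2^{-b},\qquad h=\rho^2,\qquad T=\lceil b^{-1}\log_2(12\kappa/\epsilon^2)\rceil .$$
Let $M$ be the least power of two with $M\ge60TD^2$. Draw shifts $\zeta_1,\dots,\zeta_T$ independently and uniformly from $\{0,1/M,\dots,1-1/M\}$.

Starting from $B_0=I$, define
$$G_j=\rho^{1-j}B_{j-1}^T(Q+\rho^jI)B_{j-1},\qquad \hat G_j=h\lfloor G_j/h+\zeta_j\rfloor,\qquad B_j=B_{j-1}\hat C_j. \tag{2}$$
Here $\hat C_j=h\lfloor C_j/h\rfloor$, and $C_j$ is the upper triangular matrix with positive diagonal that satisfies $C_j^T\hat G_jC_j=\rho I$.

As in HARP, $B_jB_j^T$ approximates a multiple of a regularized inverse Hessian and shapes the next perturbations. Algorithm 1 stores none of these matrices. It re-estimates an entry whenever the entry is needed. The rounding makes all estimates of the same entry agree exactly, with high probability.

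> **Algorithm 1 (Recomputed HARP).** The sample size $N$ is fixed in the proof for Theorem 2.
>
> **Apply**$(j,v)$ computes $B_jv$.
> 1. If $j=0$, return $v$.
> 2. Compute $\hat C_jv$ by Lemma 6, calling **Read** for each required entry of $\hat G_j$.
> 3. Return **Apply**$(j-1,\hat C_jv)$.
>
> **Read**$(j,a,a')$ computes entry $(a,a')$ of $\hat G_j$.
> 1. For each $s,s'\in\{-1,1\}$:
>    - Set $x=(u,t)=$ **Apply**$(j-1,\,3e_D+se_a+s'e_{a'})$.
>    - Query $u/t$ in $N$ successive iterations. Average the values $2\rho^{1-j}t^2\ell$, each rounded down to a multiple of $h/M$.
>    - Add $\rho\|x\|^2$ to the average and call the result $g_{ss'}$.
> 2. Return $h\big\lfloor (8h)^{-1}\sum_{s,s'}ss'g_{ss'}+\zeta_j\big\rfloor$.
>
> **Output** $\hat\theta=u/t$, where $(u,t)=$ **Apply**$(T,e_D)$. On an overflow or an undefined operation, stop and output $0$.

The *stored version* calls **Read** only once per entry and keeps the answers.

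## 3 Performance Metric

### 3.1 Problem Class and Memory

**Assumption A.1 (Loss Function).** The loss is (1), with $\kappa^{-1}I\preceq H\preceq I$ and $\|\theta^*\|\le1$.

**Assumption A.2 (Memory).** The algorithm carries a state in $\{0,1\}^S$, with a fixed initial value. Its queries $\theta_{k,1},\dots,\theta_{k,q}$ in iteration $k$ are functions of the state. The next state is a function of the state and the $q$ answers. The output $\hat\theta$ is a function of the final state. All these functions may also depend on $k$ and on a random seed independent of the problem.

Computation, the seed and the precision of the queries are free in A.2. The model includes diagonal, low-rank, block-diagonal and limited-memory covariances, as well as perturbations regenerated from a seed. Memory is counted in bits because one real number of unlimited precision could encode a matrix.

### 3.2 Iteration and Query Complexity

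Let $K^*$ be the least number of iterations in which some algorithm obeying A.2 achieves $\|\hat\theta-\theta^*\|\le1/10$ with probability at least $2/3$ on every problem obeying A.1. The query complexity is $qK^*$.

Lower bounds on $K^*$ also apply to reaching root-mean-squared error $1/20$, by Markov's inequality. They apply as well to reaching $L(\hat\theta)\le1/(200\kappa)$ with probability $2/3$.

## 4 Complexity Result

All proofs are in Appendix A.

### 4.1 Lower Bound in the IID and CRN Scenarios

**Assumption A.3 (Range).** We have $d\ge d_0$, $q\le d/4$, $S\ge d$, $\kappa\ge3$, and
$$F:=\Big\lfloor\frac{d^2}{400\,S\ln^2\kappa}\Big\rfloor\ge2 .$$

#### 4.1.1 Three Estimates

**Lemma 1 (Change of Measure).** Let $P$ and $\tilde P$ be two laws for a sequence of $N$ vectors of dimension at most $2d$. Under each law, let every vector be centered Gaussian given the past. Suppose that, for every past, the two conditional standard deviations $\sigma,\tilde\sigma$ of every linear functional of the next vector satisfy
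$$|\sigma-\tilde\sigma|\le\gamma\max(\sigma,\tilde\sigma).$$
If $100dN\gamma^2\le1$, then $P(\mathcal E)\le(2\tilde P(\mathcal E))^{1/2}$ for every event $\mathcal E$.

**Lemma 2 (Few Small Singular Values).** Let $d\ge d_0$ and $n'\le d$, and let $A\in\mathbb R^{n'\times d}$ have independent $\mathcal N(0,1/(9d))$ entries. Choose orthonormal vectors $w_1,w_2,\dots$ sequentially. Each choice, and the decision to stop, may depend only on the earlier products $Aw_i$ and on randomness independent of $A$. Let $W$ be their span. For an integer $m\ge0$, the event
$$\|A\|\le1,\qquad \dim W\le n'/2,\qquad A|_W\text{ has more than }m\text{ singular values}\le d^{-2}$$
has probability at most $16^{-n'(m+1)}$.

**Lemma 3 (Short Greedy Sequences).** Let $d\ge3$, $\kappa\ge3$ and $r\ge d$. Let $U\subseteq\mathbb R^d$ be a subspace of dimension at most $p$. Suppose $x_1,\dots,x_N$ satisfy
$$\|x_i\|^2\le\kappa,\qquad \mathrm{dist}(x_i,U)\le r,\qquad \mathrm{dist}\big(x_i,\mathrm{span}(x_1,\dots,x_{i-1})\big)\ge2r .$$
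Then $N\le p\ln\kappa$.

#### 4.1.2 The Hard Problem

Put
$$\lambda_j=\tfrac12d^{-6j}F^{-j(j+1)/2},\qquad r_j=3d^2\lambda_j^{-1/2},\qquad \gamma_j=4r_{j-1}\sqrt{\lambda_j}=12d^{-1}F^{-j/2}, \tag{3}$$
where $j\ge0$ in the first two definitions and $j\ge1$ in the third. Let $J\ge-1$ be the largest integer with $\lambda_{J+1}\ge1/\kappa$. Only the case $J\ge1$ will be needed.

Set $n_0=\lceil d/2\rceil$ and $n_1=\dots=n_J=n=\lfloor d/(4J)\rfloor$. Draw independent matrices $A_j\in\mathbb R^{n_j\times d}$ with independent $\mathcal N(0,1/(9d))$ entries, and let
$$H=\sum_{j=0}^J\lambda_jA_j^TA_j+\lambda_{J+1}I,\qquad \theta^*\sim\mathcal N(0,I/(4d)), \tag{4}$$
with $\theta^*$ independent of the matrices. Let $\mathcal A$ be the event that $\|A_j\|\le1$ for all $j$. On $\mathcal A$ we have $\kappa^{-1}I\preceq H\preceq I$.

Write $V_k=\mathrm{span}\{\theta_{k,i}-\theta^*:i\le q\}$. Call iteration $k$ *shallow* if $\|x\|\le r_J\|x\|_H$ for all $x\in V_k$. A shallow iteration can barely detect the term $\lambda_{J+1}I$. Yet that term is the only source of information about the component of $\theta^*$ in the common kernel of the $A_j$.

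**Lemma 4 (Shallow Iterations).** Assume A.2, A.3 and $J\ge1$, and draw the problem from (4). The probability that $\mathcal A$ holds and one of the first $F^J$ iterations is not shallow is at most $4\kappa2^{-n}$.

#### 4.1.3 Iteration Lower Bound

**Theorem 1 (Lower Bound).** Assume A.2 and A.3, in either the IID or the CRN scenario. Suppose the algorithm runs for $K$ iterations, where
$$1\le K\le d^{-9}\exp\big(\sqrt{2\ln\kappa\,\ln F}\,\big). \tag{5}$$
Then some problem obeying A.1 has $\mathbb P(\|\hat\theta-\theta^*\|\le1/10)\le e^{-\sqrt d}$.

**Theorem 1′ (Inexact Stochastic Gradients).** Let $0<\tau\le1$. In the CRN scenario, suppose iteration $k$ also reveals the residuals $y_{k,i}=\omega_k^T(\theta_{k,i}-\theta^*)$ and the vector $\omega_k+\tau\xi_k$, where the $\xi_k\sim\mathcal N(0,I)$ are independent of everything else. Then Theorem 1 holds with the right side of (5) multiplied by $\tau^2$.

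**Discussion on Theorem 1′.** The stochastic gradient at $\theta_{k,i}$ is $y_{k,i}\omega_k$. Theorem 1′ thus covers all first-order methods that receive $y_{k,i}(\omega_k+\tau\xi_k)$ in its place. An inverse-polynomial $\tau$ changes (5) only by a polynomial factor.

### 4.2 Upper Bound

**Lemma 5 (Invariant).** Under A.1, the matrices in (2) are well defined for all values of the shifts. Moreover $\|\hat C_j\|\le2$, each $B_j$ is upper triangular, and
$$\tfrac12\rho^jI\preceq B_j^T(Q+\rho^jI)B_j\preceq3\rho^jI. \tag{6}$$
The vector $(u,t)=B_Te_D$ satisfies $\|u/t-\theta^*\|\le\epsilon$.

**Lemma 6 (Small Workspace).** The product $\hat C_jv$ can be computed with $O(D^7b)$ reads of entries of $\hat G_j$. The computation needs $O(Db\ln(Db))$ bits in addition to the input and output vectors.

**Theorem 2 (Upper Bound).** Assume A.1, $d\ge2$ and $0<\epsilon\le1$. Let $\Lambda=\ln(d\kappa/\epsilon)$ and suppose $\Lambda\le d$. With suitable $b$ and $N$, each of the following achieves $\|\hat\theta-\theta^*\|\le\epsilon$ with probability at least $0.9$, using one query per iteration:

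i) the stored version, with $O(d^2\Lambda)$ bits and $(d\Lambda)^{O(1)}$ queries;

ii) Algorithm 1, with $O(d\Lambda^2)$ bits and $\exp(O(\sqrt{\Lambda\ln d}))$ queries.

**Remark 1.** A regression sample $(\omega,\omega^T\theta^*)$ can answer a ZO query, so part ii) also holds for noiseless Gaussian streaming regression. Its bound is $\kappa^{o(1)}$ when $\epsilon$ is fixed and $\ln\kappa/\ln d\to\infty$. For that model, no lower bound $\kappa^c$ with fixed $c>0$ can hold at superpolynomial $\kappa\le\exp(d^{o(1)})$, even for memory $d^{1+o(1)}$.

**Remark 2.** Noise is essential to Theorem 1. Given exact values of $L$, Algorithm 1 can take $N=T=1$ and $b=O(\Lambda)$. It then uses polynomially many queries and $O(d\Lambda^2)$ bits.

### 4.3 Comparison Between Quadratic and Subquadratic Memory

**Theorem 3 (The Price of Subquadratic Memory).** Fix $0<\delta<1/2$ and let $d$ be sufficiently large. Suppose
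$$1\le q\le d/4,\qquad d^{1+\delta}\le S\le d^{2-\delta},\qquad d^{324/\delta}\le\kappa\le\exp(d^{\delta/5}).$$
Then, in both scenarios,
$$\exp\Big(\tfrac12\sqrt{\delta\ln d\,\ln\kappa}\Big)\le K^*\le\exp\Big(C\sqrt{\ln d\,\ln\kappa}\Big).$$

The table lists $K^*$ in three cases.

| Condition number | $Cd^2\ln\kappa$ bits | $d^{1+\delta}$ to $d^{2-\delta}$ bits |
|---|---|---|
| $d^{c}$, with $c\ge324/\delta$ fixed | $d^{O(1)}$, exponent independent of $c$ | $d^{\Theta(\sqrt c)}$ |
| $\exp(\ln^3d)$ | $d^{O(1)}$ | $d^{\Theta(\ln d)}$ |
| $\exp(d^{\delta/5})$ | $d^{O(1)}$ | $\exp(\Theta(d^{\delta/10}\sqrt{\ln d}))$ |

In the second row, Theorem 1 remains superpolynomial for memory as large as $d^2/(800\ln^6d)$.

## 5 Concluding Remarks

A ZO method whose complexity is polynomial in $d$ and $\ln\kappa$ must store as much as HARP does, up to logarithmic factors. This is so already for Gaussian least squares. Below that threshold, increasing the memory from $d^{1+\delta}$ to $d^{2-\delta}$ changes $\ln K^*$ by at most a factor depending on $\delta$.

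The results are asymptotic, and we have not optimized the polynomial factors. In particular, (5) says nothing unless $\kappa$ exceeds a large power of $d$. We leave open (1) the constant in the exponent of Theorem 3; (2) sharp tradeoffs at moderate condition numbers; and (3) a lower bound for exactly observed samples, which is the case $\tau=0$ of Theorem 1′.

## Appendix A. Supplementary Proofs

**Proof for Lemma 1.** Since $\gamma\le1/10$, the two conditional covariances have the same range. On that range, choose coordinates in which the covariance under $\tilde P$ is $I$ and the covariance under $P$ is $\mathrm{diag}(v_i)$. Then $(1-\gamma)^2\le v_i\le(1-\gamma)^{-2}$, so $|v_i-1|\le3\gamma$.

By Gaussian integration, the one-step likelihood ratio has conditional second moment, under $\tilde P$,
$$\prod_i\big(1-(v_i-1)^2\big)^{-1/2}\le\exp(18d\gamma^2).$$
The full likelihood ratio therefore has second moment at most $\exp(18dN\gamma^2)\le2$. The Cauchy–Schwarz inequality gives the claim. ∎

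**Proof for Lemma 2.** Put $p=\lfloor n'/2\rfloor$ and $\sigma=d^{-2}$. Keep the first $p$ vectors $w_i$. If there are fewer, complete them to $p$ orthonormal vectors by a fixed rule.

Condition on the auxiliary randomness and on $Aw_1,\dots,Aw_i$. By induction and rotation invariance, the restriction of $A$ to $\mathrm{span}(w_1,\dots,w_i)^\perp$ still has its original Gaussian law. Hence $G=A[w_1,\dots,w_p]$ has independent $\mathcal N(0,1/(9d))$ entries.

On the event in question, $\|G\|\le1$, and $\|GE\|\le\sigma$ for some $p\times(m+1)$ matrix $E$ with orthonormal columns. By the volume argument [16, Sect. 4.2], the set of such matrices contains a $\sigma$-net in spectral norm of size at most $(3/\sigma)^{p(m+1)}$. Some net point $E'$ then has $\|GE'\|\le2\sigma$.

For fixed $E'$, the $n'(m+1)$ entries of $GE'$ are independent $\mathcal N(0,1/(9d))$ variables. Each lies in $[-2\sigma,2\sigma]$ with probability at most $5\sigma\sqrt d$. The union bound gives
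$$(3/\sigma)^{n'(m+1)/2}(5\sigma\sqrt d)^{n'(m+1)}=(75/d)^{n'(m+1)/2}\le16^{-n'(m+1)}.\qquad∎$$

**Proof for Lemma 3.** We may assume $N>p$. The vectors are linearly independent, so $N\le d$. Let $\sigma_1\ge\dots\ge\sigma_N$ be the singular values of $X=[x_1,\dots,x_N]$. Gram–Schmidt gives $\prod_i\sigma_i^2\ge(2r)^{2N}$.

Every $\sigma_i^2$ is at most $N\kappa$. Since $\Pi_UX$ has rank at most $p$, the Eckart–Young theorem [9] gives
$$\sum_{i>p}\sigma_i^2\le\|X-\Pi_UX\|_F^2\le Nr^2 .$$
The inequality $z\le e^{z-1}$ now yields $\prod_{i>p}(\sigma_i^2/r^2)\le e^{N-(N-p)}=e^p$. Thus
$$4^N\le(eN\kappa/r^2)^p\le\kappa^p,$$
and $N\le p\ln\kappa$. ∎

**Proof for Lemma 4.** We condition throughout on the seed and on $\theta^*$.

*Step 1: parameters.* The definition of $J$ gives $\kappa\ge F^{(J+1)(J+2)/2}$. Hence $F^J\le\kappa$ and $J^2\le3\ln\kappa$. Assumption A.3 gives $800\ln^2\kappa\le d$. Consequently
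$$\kappa\le e^{\sqrt d},\qquad J\le d^{1/4},\qquad n\ge d/(8J)\ge d^{3/4}/8. \tag{7}$$
Put $m=\lfloor S/n\rfloor$. Since $n^2\ge d^2/(192\ln\kappa)$,
$$n(m+1)>S,\qquad Fm\ln\kappa\le\frac{d^2}{400\,n\ln\kappa}\le\frac n2. \tag{8}$$

For $0\le j\le J$, split the first $F^J$ iterations into consecutive *windows of level $j$*, each of length $F^j$. Let $m_j=m$ for $j<J$, and let $m_J=0$. Call a window of level $j$ *thin* if some subspace $U$ with $\dim U\le m_j$ satisfies
$$\mathrm{dist}(x,U)\le r_j\|x\|_H\qquad\text{for all }x\in V_k\text{ and all }k\text{ in the window}.$$
The single window of level $J$ is thin exactly when all its iterations are shallow.

*Step 2: a subspace for each window.* Fix a window of level $j\ge1$. For a subspace $W$, define
$$H_W=H-\lambda_jA_j^TA_j+\lambda_j\Pi_WA_j^TA_j\Pi_W .$$
This matrix depends on $A_j$ only through $A_j\Pi_W$.

The number $\|x\|_H$ is the Euclidean norm of the vector obtained by stacking all $\sqrt{\lambda_i}A_ix$ and $\sqrt{\lambda_{J+1}}\,x$. Passing to $H_W$ changes only block $j$. So on $\mathcal A$,
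$$\big|\|x\|_H-\|x\|_{H_W}\big|\le\sqrt{\lambda_j}\,\mathrm{dist}(x,W)\qquad\text{for all }x\in\mathbb R^d. \tag{9}$$

Start the window with $W=\{0\}$. Before iteration $k$ is answered, repeat the following as long as possible: find $x\in V_k$ with
$$\sqrt{\lambda_j}\,\mathrm{dist}(x,W)>\gamma_j\|x\|_{H_W},$$
and replace $W$ by $W+\mathrm{span}(x)$. The loop ends because each step increases $\dim W$. For measurability, take the first suitable rational combination of the vectors $\theta_{k,i}-\theta^*$ in a fixed enumeration. This construction belongs to the analysis and does not affect the algorithm.

On $\mathcal A$, (3) and (9) show that an added vector satisfies $\|x\|_H\le(1+\gamma_j)\,\mathrm{dist}(x,W)/(4r_{j-1})$. Hence, just before it is added,
$$\mathrm{dist}(x,W)\ge2r_{j-1}\|x\|_H. \tag{10}$$
After the loop, every $x\in V_k$ satisfies
$$\big|\|x\|_H-\|x\|_{H_W}\big|\le\sqrt{\lambda_j}\,\mathrm{dist}(x,W)\le\gamma_j\|x\|_{H_W}. \tag{11}$$
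Since $\gamma_j\le1/2$, this implies
$$\mathrm{dist}(x,W)\le\lambda_j^{-1/2}\|x\|_H, \tag{12}$$
and (12) stays true as $W$ grows.

For a window of level $0$, consisting of iteration $k$, set $W=V_k$. Then (12) is trivial.

Call a window of level $j$ *bad* if $\mathcal A$ holds, its final subspace $W$ has dimension at most $n_j/2$, and $A_j|_W$ has more than $m_j$ singular values at most $d^{-2}$.

*Step 3: bad windows are rare.* Fix a window of level $j\ge1$, the matrices $A=(A_0,\dots,A_J)$, and a starting state $s$. Let $P_{A,s}$ be the law of the signed residuals $\omega^T(\theta_{k,i}-\theta^*)$ during the window. Together with $A$ and $s$, these residuals determine the answers, states, queries and subspaces $W$.

Let $\tilde P_{A,s}$ be the law of a surrogate run from $s$. In each of its iterations, we first update $W$ as in Step 2 and then draw the samples from $\mathcal N(0,H_W)$.

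Write $x_i=\theta_{k,i}-\theta^*$. A linear combination of the residuals with coefficients $c_i$ has standard deviation $\|\sum_ic_ix_i\|_H$ under CRN and $(\sum_ic_i^2\|x_i\|_H^2)^{1/2}$ under IID. In the surrogate run, $H_W$ replaces $H$. On $\mathcal A$, (11) therefore verifies the hypothesis of Lemma 1 with $\gamma=\gamma_j$ in both scenarios. Also $100dF^j\gamma_j^2=14400/d\le1$. Hence
$$P_{A,s}(\text{bad})\le\big(2\tilde P_{A,s}(\text{bad})\big)^{1/2}.$$
Outside $\mathcal A$, both sides vanish.

For fixed $s$, the surrogate run accesses $A_j$ only through its products with the successive Gram–Schmidt vectors of $W$. All its other inputs are independent of $A_j$. Lemma 2 gives
$$\mathbb E_A\tilde P_{A,s}(\text{bad})\le16^{-n(m_j+1)}.$$

In the actual run, the starting state may depend on $A$. However, given $A$ and the past, the window has law $P_{A,s}$ for one of the $2^S$ states $s$. For $1\le j<J$, Jensen's inequality and (8) give
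$$\mathbb P(\text{bad})\le\sum_s\mathbb E_AP_{A,s}(\text{bad})\le2^S\sqrt2\,4^{-n(m+1)}\le2\cdot2^{-n}.$$

For $j=J$ there is only one starting state, and the bound is $\sqrt2\,4^{-n}$. For $j=0$ the subspace $W=V_k$ is fixed by the state, so Lemma 2 applies directly and gives $2^S16^{-n_0(m+1)}\le2^{-n}$.

There are at most $2F^J\le2\kappa$ windows. So the probability that some window is bad is at most $4\kappa2^{-n}$.

*Step 4: without bad windows, every window is thin.* Assume that $\mathcal A$ holds and no window is bad. We use induction on the level $j$.

We first check that $\dim W\le n_j/2$. For $j=0$ this follows from $q\le d/4$. For $j\ge1$, the $F$ subwindows of level $j-1$ are thin. Let $U$ be the sum of their subspaces, so that $\dim U\le Fm$. Normalize the vectors added to $W$ to have $\|x\|_H=1$. They satisfy $\|x\|^2\le\kappa$, $\mathrm{dist}(x,U)\le r_{j-1}$, and (10). Lemma 3 and (8) give
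$$\dim W\le Fm\ln\kappa\le n/2 .$$

Let $U'\subseteq W$ be spanned by the right singular vectors of $A_j|_W$ with singular value at most $d^{-2}$. The window is not bad, so $\dim U'\le m_j$.

Take $k$ in the window and $x\in V_k$ with $\|x\|_H=1$. By (4) and (12),
$$\|A_j\Pi_Wx\|\le\|A_jx\|+\mathrm{dist}(x,W)\le2\lambda_j^{-1/2}.$$
It follows that
$$\mathrm{dist}(x,U')\le\mathrm{dist}(x,W)+d^2\|A_j\Pi_Wx\|\le3d^2\lambda_j^{-1/2}=r_j .$$
So the window is thin. The case $j=J$ proves the lemma. ∎

**Proof for Theorem 1.** Maximality of $J$ gives $\kappa<2d^{6(J+2)}F^{(J+2)(J+3)/2}$. Therefore
$$2\ln\kappa\ln F\le\big((J+\tfrac52)\ln F+6\ln d\big)^2. \tag{13}$$
Since $F\le d$, (5) implies $1\le K\le d^{-1/2}F^J$. Thus $J\ge1$, and we may pad the run to exactly $F^J$ iterations.

Draw the problem from (4). An $a\times a'$ standard Gaussian matrix has norm above $\sqrt a+\sqrt{a'}+z$ with probability at most $e^{-z^2/2}$ [7]. Likewise, a standard Gaussian vector in $\mathbb R^d$ has norm above $2\sqrt d$ with probability at most $e^{-d/2}$. Hence the event $\mathcal A\cap\{\|\theta^*\|\le1\}$, on which A.1 holds, has probability at least $1-(J+2)e^{-d/2}\ge1/2$.

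Let $H^\circ=H-\lambda_{J+1}I$. In a shallow iteration, every $x\in V_k$ satisfies
$$0\le\|x\|_H-\|x\|_{H^\circ}\le\sqrt{\lambda_{J+1}}\,\|x\|\le\gamma_{J+1}\|x\|_H. \tag{14}$$

Fix $A$, $\theta^*$ and the seed. Let $P$ be the law of the actual residuals, and let $P^\circ$ be their law when all samples have covariance $H^\circ$. Let $\tilde P$ use $H^\circ$ in shallow iterations and $H$ in the others. This is well defined because shallowness is determined before the iteration is answered.

Let $\mathcal E$ be the event that all iterations are shallow and $\|\hat\theta-\theta^*\|\le1/10$. The laws $\tilde P$ and $P^\circ$ agree on $\mathcal E$. So (14) and Lemma 1 give
$$P(\mathcal E)\le\big(2P^\circ(\|\hat\theta-\theta^*\|\le1/10)\big)^{1/2}. \tag{15}$$

The kernel $\mathcal K$ of $H^\circ$ has dimension $\nu\ge d-n_0-Jn\ge d/5$. Under $P^\circ$ all samples are orthogonal to $\mathcal K$. With $\theta^*$ random and $A$ fixed, the output is then independent of $\Pi_{\mathcal K}\theta^*$.

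Among balls of a given radius, a centered Gaussian assigns the most mass to the centered one [1]. The average over $\theta^*$ of the probability on the right of (15) is thus at most
$$\mathbb P(\chi^2_\nu\le d/25)\le\mathbb P(\chi^2_\nu\le\nu/5)\le(e^{4/5}/5)^{\nu/2}\le e^{-d/13}.$$
Here we used $\mathbb P(\chi_\nu^2\le z\nu)\le(ze^{1-z})^{\nu/2}$ for $0<z<1$ [13].

Combining this with Jensen's inequality, Lemma 4 and (7),
$$\mathbb P\big(\mathcal A,\ \|\hat\theta-\theta^*\|\le1/10\big)\le4\kappa2^{-n}+\sqrt2\,e^{-d/26}\le\tfrac12e^{-\sqrt d}$$
for $d\ge d_0$. Conditioning on $\mathcal A\cap\{\|\theta^*\|\le1\}$ gives a problem with the required property. ∎

**Proof for Theorem 1′.** Replace $\lambda_j$ by $\tau^{2j}\lambda_j$, and define $J$, $r_j$ and $\gamma_j$ from the new values. Now $\gamma_j=12\tau d^{-1}F^{-j/2}$, and $\sqrt{\lambda_j}\le\gamma_j$. Inequalities (7) and (8) are unchanged. Inequality (13) holds with $6\ln d+2\ln(1/\tau)$ in place of $6\ln d$, which accounts for the factor $\tau^2$. Only the two applications of Lemma 1 need to be checked.

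The observation now has dimension $q+d\le2d$. Each of its linear functionals has the form $\omega^T(x+v)+\tau\xi^Tv$, with $x\in V_k$ and $v\in\mathbb R^d$. When $\omega$ has covariance $H'$, its standard deviation is
$$\sigma(H')=\big(\|x+v\|_{H'}^2+\tau^2\|v\|^2\big)^{1/2}.$$
On $\mathcal A$ we have $H,H_W\preceq I$. By (9) and (11),
$$|\sigma(H)-\sigma(H_W)|\le\gamma_j\big(\|x\|_{H_W}+\|v\|\big)\le\gamma_j\big(\|x+v\|_{H_W}+2\|v\|\big)\le\frac{3\gamma_j}{\tau}\,\sigma(H_W).$$
In a shallow iteration, (14) similarly gives
$$|\sigma(H)-\sigma(H^\circ)|\le\sqrt{\lambda_{J+1}}\,\|x+v\|\le\gamma_{J+1}\big(\|x\|_H+\|v\|\big)\le\frac{3\gamma_{J+1}}{\tau}\,\sigma(H).$$
Since $100dF^j(3\gamma_j/\tau)^2=129600/d\le1$, Lemma 1 applies in both places. Under $P^\circ$, the enlarged observations remain independent of $\Pi_{\mathcal K}\theta^*$. ∎

**Proof for Lemma 5.** Since $0\preceq Q\preceq2I$, (6) holds for $j=0$. Assume it for $j-1$. From
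$$\rho(Q+\rho^{j-1}I)\preceq Q+\rho^jI\preceq Q+\rho^{j-1}I$$
we obtain $\frac\rho2I\preceq G_j\preceq3I$.

The matrix $\hat G_j$ is symmetric, and $\|\hat G_j-G_j\|\le Dh\le\rho/16$. Hence $\frac78G_j\preceq\hat G_j\preceq\frac98G_j$. So $C_j$ exists, $\|C_j\|^2\le16/7$, and the singular values of $\rho^{-1/2}G_j^{1/2}C_j$ lie in $[0.94,1.07]$.

Also $\|\hat C_j-C_j\|\le\rho/16$, which gives $\|\hat C_j\|\le2$. Replacing $C_j$ by $\hat C_j$ moves those singular values by at most $\sqrt{3\rho}/16<0.11$, so their squares lie in $[1/2,3]$. This proves (6), because
$$B_j^T(Q+\rho^jI)B_j=\rho^{j-1}\hat C_j^TG_j\hat C_j .$$
Rounding preserves zeros, so $B_j$ is upper triangular. By (6) it is nonsingular.

Let $z=B_T^{-1}(\theta^*,1)$. Triangularity gives $z_D=1/t$. Since $Q(\theta^*,1)=0$, (6) gives
$$\tfrac12\|z\|^2\le\|(\theta^*,1)\|^2\le2,$$
and hence $|t|\ge1/2$. Applying (6) to $e_D$ gives $\|u-t\theta^*\|_H^2\le3\rho^T$. Therefore $\|u/t-\theta^*\|^2\le12\kappa\rho^T\le\epsilon^2$. ∎

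**Proof for Lemma 6.** Let $\hat G^{(i)}$ be the leading $i\times i$ block of $\hat G_j$, and let $y=(\hat G^{(i)})^{-1}e_i$. In the inner product defined by $\hat G^{(i)}$, the vector $y$ is orthogonal to $e_1,\dots,e_{i-1}$ and has squared length $y_i$. So column $i$ of $C_j$ is $\sqrt{\rho/y_i}\,y$, padded with zeros.

By Cramer's rule, each entry of $\hat C_j$ is determined by three minors of the integer matrix $\hat G_j/h$. Its rounding can be decided exactly by comparing squares of integers. Every minor has absolute value at most $(4D/h)^D\le2^{3bD}$. By the Chinese remainder theorem, a minor is determined by its residues modulo the first $3bD+2$ primes larger than $D$. Each of these primes has $O(\ln(Db))$ bits.

Fix such a prime and a square submatrix $Y$. For each basis vector $e_a$ in turn, compute $Ye_a,Y^2e_a,\dots,Y^De_a$ modulo the prime. Keep only two vectors at a time, and accumulate the traces of the powers of $Y$. This takes $O(D^4)$ reads and stores $O(D)$ residues. Newton's identities then give $\det Y$ modulo the prime, since they divide only by integers at most $D$.

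We process the $D^2$ entries of $\hat C_j$ one after another, adding each contribution to the output vector. The total is $O(D^2\cdot bD\cdot D^4)$ reads, within the stated workspace. ∎

**Proof for Theorem 2.**

*Consistent rounding.* The matrix $G_j$ depends only on the problem and on $\zeta_1,\dots,\zeta_{j-1}$. For each of its entries $g$, at most three values of $\zeta_j$ place $g/h+\zeta_j$ within $1/M$ of an integer. With probability at least $1-3TD^2/M\ge0.95$, this happens for no entry at any stage. Fix such shifts. Any estimate within $h/M$ of an entry of $G_j$ then rounds to the corresponding entry of $\hat G_j$.

*Correct reads.* For $z_{ss'}=3e_D+se_a+s'e_{a'}$, expansion gives
$$\tfrac18\sum_{s,s'}ss'\,z_{ss'}^TG_jz_{ss'}=(G_j)_{aa'}. \tag{16}$$
Suppose all earlier reads were correct. Then **Apply** returns exactly $x=(u,t)=B_{j-1}z_{ss'}$. The last coordinate of $z_{ss'}$ is at least $1$, and $B_{j-1}$ is nonsingular and upper triangular, so $t\ne0$. Since $\|z_{ss'}\|\le5$,
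$$2\rho^{1-j}t^2L(u/t)+\rho\|x\|^2=z_{ss'}^TG_jz_{ss'}\le75 .$$

In (1) we have $\mathrm{Var}\,\ell=2L^2$. By Chebyshev's inequality, the average of the $N$ unrounded terms misses its mean by more than $h/M$ with probability at most $11250M^2/(Nh^2)$. If none of the four averages misses, each $g_{ss'}$ has error at most $2h/M$. By (16), their combination has error at most $h/M$, and the read is correct.

Let $Z$ bound the number of averages in a correct run, and take $N=\lceil225000\,ZM^2h^{-2}\rceil$. A union bound over the first average that misses shows that all reads are correct with probability at least $0.95$. Together with Lemma 5, this gives success probability at least $0.9$. Stopping after $Z$ averages in every case, the number of queries is at most
$$ZN=O(Z^2M^2\rho^{-4}). \tag{17}$$

*Word lengths.* In a correct run, vector entries are multiples of $h^T$ and have absolute value at most $5\cdot2^T$. They need $O(Tb)$ bits each. The running sum in an average consists of nonnegative multiples of $h/M$ and stays below $76N$. It needs $O(\ln(NM/h))$ bits. We allocate registers of these sizes.

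*Part i).* Take $b=\lceil\log_2(16D)\rceil$. Then $Tb=O(\Lambda)$, and we may take $Z=4TD^2$. So (17) is $(d\Lambda)^{O(1)}$. Storing all the $\hat G_j$ takes $O(TD^2b)=O(d^2\Lambda)$ bits, and the workspace fits within the same bound.

*Part ii).* Take $b=\lceil\log_2(16D)+\sqrt{\Lambda\ln d}\,\rceil$. Since $\ln d\le\Lambda\le d$,
$$b=O(\sqrt{\Lambda\ln d}),\qquad T=O(\sqrt{\Lambda/\ln d}),\qquad Tb=O(\Lambda).$$
Lemma 6 then uses at most $R=d^{O(1)}$ reads.

Let $Z_j$ be the largest number of averages in a correct call of **Apply**$(j,\cdot)$. Then $Z_0=0$ and
$$Z_j\le Z_{j-1}+4R(Z_{j-1}+1).$$
So we may take $Z=(4R+1)^T$, and (17) is $\exp(O(T\ln d+b))=\exp(O(\sqrt{\Lambda\ln d}))$.

At most one call of each procedure is active at each stage. Each stage holds $O(1)$ vectors, the workspace of Lemma 6, and $O(1)$ scalars of $O(\Lambda)$ bits, including its shift. The total memory is $O\big(T(d\Lambda+db\ln d)\big)=O(d\Lambda^2)$. ∎

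**Proof for Theorem 3.** For large $d$,
$$F\ge\lfloor d^{3\delta/5}/400\rfloor\ge d^{\delta/2}\ge2,$$
so A.3 holds. The condition $\kappa\ge d^{324/\delta}$ gives $\sqrt{\delta\ln d\ln\kappa}\ge18\ln d$. Theorem 1 then yields
$$K^*\ge d^{-9}\exp\big(\sqrt{\delta\ln d\ln\kappa}\big)\ge\exp\big(\tfrac12\sqrt{\delta\ln d\ln\kappa}\big).$$

For the upper bound, apply Theorem 2 ii) with $\epsilon=1/10$. Here $\Lambda=O(\ln\kappa)=O(d^{\delta/5})$. The memory is thus $O(d^{1+2\delta/5})\le S$, and the number of iterations is at most $\exp(C\sqrt{\ln d\ln\kappa})$. The algorithm uses one query per iteration, so it applies in both scenarios. ∎
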